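\documentclass[pmlr]{jmlr}

\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\Pa}{\operatorname{Pa}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BIC}{\mathrm{BIC}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\GI}{\mathcal G^\star_{\mathcal I}}

\title{Interventional BIC without Interventional Faithfulness: Global Recovery from Any Conservative Design}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
We strengthen the global recovery theorem that \citet{chen2026} prove for the target-filtered pooled score of I-FLOP.
That theorem needs every environment to be faithful and to supply a positive limiting share of the data, and we remove both requirements.
Our main tool is nonparametric: if two positive Bayesian networks, on any two DAGs, agree under a conservative family of hard interventions, then they have the same observational distribution and agree under every intervention in the Boolean algebra generated by the targets.
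We deduce that the sparsest fitting DAGs form the true interventional Markov equivalence class for every conservative family if and only if the observational distribution satisfies the sparsest Markov representation condition, which is weaker than observational faithfulness.
The observational distribution need not be sampled.
For linear models we also give a finite-sample error bound for arbitrary sample sizes and intervention values, and a lower bound in terms of the same divergence.
\end{abstract}

\section{Introduction}
Hard interventions reveal edge directions that passive observation leaves open.
When the targets are known, the object to be learned is the interventional Markov equivalence class (I-MEC) of \citet{hauser2012}.
This class is defined by comparing whole models.
Recovering it from the distributions of one particular system takes further assumptions, and existing guarantees fall into three groups according to what they assume.

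The first group imposes conditions on every environment.
\citet{hauser2015} prove consistency of the interventional BIC when the observational distribution and all interventional distributions are faithful and each target is sampled with positive probability.
\citet{chen2026} prove the corresponding theorem for exact minimizers of the environment-centered score used by I-FLOP.
Faithfulness of the interventional distributions is also assumed by \citet{wang2017} and \citet{ejaz2025}.
Results for other types of intervention require that the interventions change enough conditional distributions \citep{yang2018,brouillard2020}, or that they are sufficiently heterogeneous \citep{gamella2022}.

The second group treats the observational distribution as known.
For positive discrete distributions, and under faithfulness, \citet{elahi2024} and \citet{zhou2024} use the fact that different orientations of the edges cut by a target give different interventional distributions.
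This is the closest antecedent of our Theorem~\ref{thm:global}(i), which assumes neither faithfulness nor access to observational data.

The third group weakens faithfulness.
For observational data, \citet{raskutti2018} replace it by the sparsest Markov representation (SMR) condition.
\citet{mazaheri2026} tolerate path cancellations by choosing $O(p^2)$ interventions on $p$ variables adaptively and testing for marginal changes.
Neither result addresses the I-MEC of a given family of targets.

Two difficulties therefore remain for the score behind I-FLOP.
An intervention can make a faithful system unfaithful, because it blocks some paths and lets the others cancel (Section~\ref{sec:ex-cancel}).
Moreover, interventional samples are often far scarcer than observational ones.
\citet[Remark~2]{hauser2015} discuss this regime heuristically, and \citet{lungu2026} compare the value of the two kinds of samples in a Bayesian setting.
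We address both difficulties:
\begin{itemize}
\item[1)] We determine which interventional distributions a conservative family identifies when the DAG is unknown and only positivity is assumed. They always include the observational distribution (Theorem~\ref{thm:cells}).
\item[2)] We prove global recovery of the I-MEC under observational SMR alone, for every conservative family and without parametric assumptions. No weaker condition works for all families (Theorem~\ref{thm:global}).
\item[3)] We bound the error probability of the pooled score for arbitrary designs and for noise with four moments (Theorem~\ref{thm:finite}). In particular, the environment sample sizes may diverge at unrelated rates (Corollary~\ref{cor:rates}).
\end{itemize}
Like the theorem of \citet{chen2026}, these results concern exact minimizers.
Section~\ref{sec:ex-local} shows that a single run of the reinsertion search cannot replace exact minimization, even under their assumptions.

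\section{Preliminaries}
\label{sec:prelim}
All graphs are directed acyclic graphs (DAGs) on $V=\{1,\ldots,p\}$, with edge set $E_G$ and parent sets $\Pa_G(v)$.
Densities are taken with respect to a product of $\sigma$-finite measures, and identities between them hold almost everywhere.
A system of \emph{mechanisms} for $G$ consists of strictly positive conditional densities $g_v(x_v\mid x_{\Pa_G(v)})$, $v\in V$.
For $S\subseteq V$ we write
\[
g_S=\prod_{v\in S}g_v .
\]
This is the density of $X_S$ when all other variables are set by intervention, as in the factors $Q[S]$ of \citet{tian2002}.

A finite set $\cE$ indexes the environments.
Environment $e$ has a known target $I_e\subseteq V$, non-targets $J_e=V\setminus I_e$, and $n_e\ge1$ samples.
We put $\cI=\{I_e:e\in\cE\}$ and $N=\sum_e n_e$.
The valid environments of a node are $\cE_v=\{e:v\in J_e\}$, and $N_v=\sum_{e\in\cE_v}n_e$.

Two DAGs are Markov equivalent if they share their skeleton and v-structures.
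An edge is \emph{cut} by $I_e$ if exactly one of its endpoints lies in $I_e$.
When every $\cE_v$ is nonempty, two DAGs are $\cI$-Markov equivalent if and only if they are Markov equivalent and agree on every edge cut by some target \citep[Theorem~10]{hauser2012}.
We denote the I-MEC of the true DAG $G^\star$ by $\GI$.
An edge $u\to v$ is \emph{covered} if $\Pa_G(v)=\Pa_G(u)\cup\{u\}$.
Reversing a covered edge gives a Markov equivalent DAG \citep{chickering1995}.

Let $N_v\widehat\sigma^2_{v\mid P}$ be the smallest residual sum of squares in a linear regression of $X_v$ on $X_P$, pooled over $\cE_v$.
For a penalty $\lambda>0$, the target-filtered pooled score is
\[
\BIC_\lambda(G)=\sum_{v\in V}\frac{N_v}{2}\bigl(1+\log\widehat\sigma^2_{v\mid\Pa_G(v)}\bigr)+\lambda\,(|E_G|+p).
\]
I-FLOP centers the data within each environment and uses $\lambda=\frac12\log N$.
Without centering, one obtains the score of \citet{hauser2015}.
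We treat both versions.

If $n_e/N\to\pi_e>0$, the population fit of the centered score is
$L_\infty(G)=\sum_v\frac{\alpha_v}{2}\log\sigma^2_{v\mid\Pa_G(v),\mathrm{pool}}$.
Here $\alpha_v=\sum_{e\in\cE_v}\pi_e$, and the residual variance is computed from the $\pi$-weighted average of the covariance matrices of the environments in $\cE_v$.
\citet{chen2026} assume a linear Gaussian model, an observational environment, positive limits $\pi_e$, and faithfulness of the whole family of distributions.
They conclude that the sparsest minimizers of $L_\infty$ lie in $\GI$, and that the minimizers of the score do so with probability tending to one.

\section{Global recovery for conservative designs}
We work under three assumptions, of which only the last restricts cancellations.\footnote{Appendix~\ref{app:proofs} contains the proofs for this section.}

\begin{assumption}[Data-generating process]
\label{as:dgp}
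The system has mechanisms $(f_v)$ for $G^\star$, with observational density $f=f_V$.
In environment $e$, the targets are drawn from a distribution $Q_e$, and given their values $X_{J_e}$ has density $f_{J_e}$.
\end{assumption}

\begin{assumption}[Conservative family]
\label{as:cons}
Every node has a valid environment. We do not require $\emptyset\in\cI$.
\end{assumption}

\begin{assumption}[Observational SMR]
\label{as:smr}
If $f$ factorizes according to a DAG $G$ with $|E_G|\le|E_{G^\star}|$, then $G$ is Markov equivalent to $G^\star$.
\end{assumption}

Assumption~\ref{as:smr} does not involve the interventions, and it is strictly weaker than faithfulness of $f$ \citep{raskutti2018}.

\subsection{Cells under interventions}
If $Q_e$ has a positive density, environment $e$ reveals the product $f_{J_e}$.
Splitting this product into its factors would require a causal order, which is unknown.
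Some splitting is nevertheless possible, and the valid environments determine how much.

\begin{definition}
The \emph{cells} of $\cI$ are the classes of the equivalence relation $\cE_u=\cE_v$ on $V$.
\end{definition}

The unions of cells form the Boolean algebra generated by the targets.
An edge joins two different cells exactly when some target cuts it.

\begin{theorem}
\label{thm:cells}
Let $\cI$ be conservative, and let $(f_v)$ and $(g_v)$ be mechanisms for two arbitrary DAGs. Then
\[
f_{J_e}=g_{J_e}\ \text{ for all }e\in\cE
\quad\Longleftrightarrow\quad
f_C=g_C\ \text{ for all cells }C.
\]
In that case $f_S=g_S$ for every union of cells $S$, and in particular $f_V=g_V$.
\end{theorem}

The conclusion extends to no other set $S$.
If $u\in S$ and $v\notin S$ share a cell, take a model whose only edge is $u\to v$ and refactorize it as $v\to u$.
This preserves every cell product and changes $f_S$.

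\subsection{Global recovery without interventional faithfulness}

\begin{definition}
A DAG $G$ \emph{fits} $\cI$ if it has mechanisms $(g_v)$ with $g_{J_e}=f_{J_e}$ for all $e\in\cE$.
We write $\cA(\cI)$ for the set of such DAGs, and $\cA_{\min}(\cI)$ for its members with the fewest edges.
\end{definition}

In the linear Gaussian model these are the sets $\cA$ and $\cA_{\min}$ of \citet{chen2026}, as Lemma~\ref{lem:pop} below shows.
By Theorem~\ref{thm:cells}, they depend on $\cI$ only through its cells, and $f$ factorizes according to every DAG that fits.
The following is our main result.

\begin{theorem}
\label{thm:global}
Let Assumptions~\ref{as:dgp} and~\ref{as:cons} hold.
\begin{enumerate}
\item[(i)] $\cA_{\min}(\cI)$ is a union of I-MECs, and any two Markov equivalent members of it are $\cI$-Markov equivalent.
\item[(ii)] Let $\cI'$ be a conservative family such that every cell of $\cI$ lies in a cell of $\cI'$. If $\cA_{\min}(\cI')=\mathcal G^\star_{\cI'}$, then $\cA_{\min}(\cI)=\GI$.
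\item[(iii)] The identity
\[
\cA_{\min}(\cI)=\GI
\]
holds for every conservative family $\cI$ if and only if Assumption~\ref{as:smr} holds.
\item[(iv)] If all cells are singletons and each $f_v$ depends on each parent of $v$, then $\cA_{\min}(\cI)=\{G^\star\}$, whether or not Assumption~\ref{as:smr} holds.
\end{enumerate}
\end{theorem}

By part (i), recovery can fail only by leaving the observational equivalence class.
By part (ii), adding experiments to a successful design never makes it fail, however unfaithful the new distributions are.
For part (iv), one may let $J_e$ consist of the nodes whose $e$th binary digit is one.
This uses $\lfloor\log_2p\rfloor+1$ environments, the number that \citet{eberhardt2005} obtain under faithfulness.

The proof of part (i) reverses covered edges inside cells until it meets a covered edge between two cells.
A covered edge is the only directed path between its endpoints, so its effect cannot be canceled.
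\citet{mazaheri2026} base their faithfulness condition on edges with this property.
Here Theorem~\ref{thm:cells} supplies the intervention that exposes such an edge, even if that intervention was never performed.

\subsection{The target-filtered pooled score in linear models}
Let $\Theta(G)$ be the set of $p\times p$ matrices $B$ with positive diagonal such that, for $u\ne v$, $B_{vu}=0$ unless $u\to v$ in $G$.
A linear model with weights $W_{uv}$ and noise variances $\sigma_v^2$ corresponds to $B_{vv}=1/\sigma_v$ and $B_{vu}=-W_{uv}/\sigma_v$.

\begin{assumption}[Linear model]
\label{as:lin}
There is $B^\star\in\Theta(G^\star)$ such that each sample from environment $e$ satisfies $B^\star_{J_eV}X=\varepsilon$.
All noise coordinates of all samples are independent, with mean zero, variance one and fourth moment at most $\mu_4$.
They are jointly independent of the intervention values.
\end{assumption}

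Assumption~\ref{as:lin} takes the place of Assumption~\ref{as:dgp}.
Under it, $(f_v)$ denotes the Gaussian mechanisms with matrix $B^\star$, even if the noise is not Gaussian.
Assumption~\ref{as:smr} is then a condition on $K=B^{\star\top}B^\star$, or equivalently on $\Sigma=K^{-1}$.

For $B\in\Theta(G)$, and with $I=I_e$ and $J=J_e$, define
\[
T_e=B_{JJ}(B^\star_{JJ})^{-1},\qquad R_e=B_{JI}-T_eB^\star_{JI}.
\]
For an invertible matrix $T$ with singular values $s_k$, define
\begin{equation}
\label{eq:phi}
\varphi(T)=\sum_k(s_k^2-1-2\log s_k)\ \ge\ \sum_k(s_k-1)^2 ,
\end{equation}
where the inequality follows from $\log s\le s-1$.

\begin{lemma}
\label{lem:pop}
Let Assumptions~\ref{as:cons} and~\ref{as:lin} hold, let all $\pi_e>0$, and let each $Q_e$ have a finite positive definite covariance matrix $\Gamma_e$. Then
\[
L_\infty(G)-L_\infty(G^\star)=\min_{B\in\Theta(G)}\ \frac12\sum_{e\in\cE}\pi_e\Bigl\{\varphi(T_e)+\operatorname{tr}(R_e\Gamma_eR_e^\top)\Bigr\}.
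\]
The minimum is attained, and it is zero if and only if $G\in\cA(\cI)$.
\end{lemma}

Together with Theorem~\ref{thm:global}(iii), this gives the population theorem of \citet{chen2026} with observational SMR in place of interventional faithfulness.
The coordinates of $Q_e$ may be dependent.

\subsection{Recovery for arbitrary sample sizes}
We now drop the limits $\pi_e$ and condition on the intervention values.
Let $U_e$ be the $|I_e|\times n_e$ matrix of these values, with centered rows if the score is centered.
Define
\[
D(B)=\frac12\sum_{e\in\cE}\Bigl\{n_e\varphi(T_e)+\|R_eU_e\|_F^2\Bigr\},\qquad \Delta(G)=\inf_{B\in\Theta(G)}D(B).
\]
Call a DAG a \emph{rival} if it is Markov equivalent, but not $\cI$-Markov equivalent, to $G^\star$.
Two numbers summarize the design:
\[
\Delta^\star=\min_{H\text{ a rival}}\Delta(H),\qquad
\nu=\min_{v\in V}\max_{e\in\cE_v}\nu_e,\quad\text{where }\ \nu_e=\min\{n_e,\lambda_{\min}(U_eU_e^\top)\}.
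\]
We set $\nu_e=n_e$ if $I_e=\emptyset$, and $\Delta^\star=\infty$ if there is no rival.
Thus $\nu$ is at least the observational sample size, when there is one.

\begin{theorem}
\label{thm:finite}
Let Assumptions~\ref{as:cons}--\ref{as:lin} hold.
There is a constant $c$, depending only on $B^\star$, the targets $(I_e)_{e\in\cE}$ and $\mu_4$, such that for all sample sizes, all intervention values and all $0<\lambda\le\nu/c$,
\[
\Pr\bigl(\text{some minimizer of }\BIC_\lambda\text{ is not in }\GI\bigr)\le\frac{c}{\min\{\lambda,\Delta^\star\}}.
\]
For Gaussian noise, the bound improves to $c\exp(-\min\{\lambda,\Delta^\star\}/c)$.

Conversely, suppose that the noise is Gaussian and that a rival exists, and compute $\Delta^\star$ without centering.
Then every estimator $\widetilde G$ satisfies
\[
{\Pr}_{B^\star}(\widetilde G\notin\GI)+\sup_{H\text{ a rival},\ B\in\Theta(H)}{\Pr}_{B}(\widetilde G\in\GI)\ \ge\ \tfrac12e^{-\Delta^\star}.
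\]
\end{theorem}

Consider Gaussian noise, a sequence of designs with $\nu\to\infty$, and a penalty with $\lambda\to\infty$ and $\lambda=o(\nu)$.
If any test separates the truth from its rivals with vanishing errors, then $\Delta^\star\to\infty$, and so the uncentered score is consistent.

With observational data, $\Delta^\star$ has an explicit lower bound that involves no interventional partial correlations and no factor of $p$.
For each $G$ Markov equivalent to $G^\star$, let $B^G$ be the unique matrix in $\Theta(G)$ with $(B^G)^\top B^G=K$.
Let $\beta$ be the minimum of $(B^G_{vu})^2/K_{uu}$ over these DAGs and their edges $u\to v$.
Assumption~\ref{as:smr} gives $\beta>0$.

\begin{proposition}
\label{prop:gap}
Let Assumption~\ref{as:lin} hold and let $I_0=\emptyset$.
If a rival $H$ reverses an edge cut by $I_e$, and $U_eU_e^\top\succeq\kappa\,\Sigma_{I_eI_e}$ with $\kappa\ge0$, then
$\Delta(H)\ge\frac{\beta}{4}\min\{n_0,\kappa\}$.
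\end{proposition}

For fixed intervention distributions, we can say exactly what is learned along any sequence of sample sizes.
After passing to a subsequence, each $n_e$ is either bounded or tends to infinity.
Let $\cI_\infty$ be the family of targets of the environments with $n_e\to\infty$, and let $N_{\min}=\min_vN_v$.

\begin{corollary}
\label{cor:rates}
Let Assumption~\ref{as:smr} hold, let $\cI_\infty$ be conservative, and let $\lambda\to\infty$ with $\lambda=o(N_{\min})$.
Suppose that the intervention values are drawn independently from fixed distributions $Q_e$, and that one of the following holds.
\begin{enumerate}
\item[(a)] Assumption~\ref{as:lin} holds, and each $Q_e$ has a finite positive definite covariance matrix.
\item[(b)] Assumption~\ref{as:dgp} holds with finite state spaces and independent samples, each $Q_e$ has full support, and the fit term of $\BIC_\lambda$ is replaced by the minimized pooled multinomial negative log-likelihood.
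\end{enumerate}
Then, with probability tending to one, every minimizer of the score lies in $\mathcal G^\star_{\cI_\infty}$.
In case (b), and in case (a) with Gaussian noise, this class cannot be narrowed: each of its members carries a model satisfying the same assumptions that no test separates from the true model with vanishing errors.
\end{corollary}

The penalty $\frac12\log N_{\min}$ always qualifies, and the I-FLOP penalty qualifies whenever $N_{\min}/\log N\to\infty$.
For example, the unmodified I-FLOP score recovers $\GI$ from $n$ observational samples and $\lceil\log\log n\rceil$ samples per intervention.

\section{Examples}
The first example is a system covered by our results and not by interventional faithfulness.
The second explains why the results are stated for exact minimizers.

\subsection{A faithful system with an unfaithful intervention}
\label{sec:ex-cancel}
Let $G^\star$ be the complete DAG with order $(1,2,3,4)$ and standard Gaussian noise.
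Impose $W_{14}=-W_{12}W_{24}$, and let $\cI=\{\emptyset,\{1,3\}\}$.
Under the intervention, $X_4=W_{24}\varepsilon_2+W_{34}X_3+\varepsilon_4$.
So the adjacent variables $X_1$ and $X_4$ are independent whenever the two targets are randomized independently.

The observational distribution is nevertheless faithful for almost all values of the five free weights.
Indeed, $X_u$ and $X_v$ are independent given $X_S$ exactly when a certain minor of $\Sigma$ vanishes.
This minor is a polynomial in the free weights, so it suffices to find one point where it is nonzero.
For $\{u,v\}\ne\{1,4\}$, let only the weight between $u$ and $v$ be nonzero.
For $\{u,v\}=\{1,4\}$, let the nonzero free weights be $W_{13},W_{34}$ if $3\notin S$, be $W_{13},W_{23},W_{24}$ if $S=\{3\}$, and be $W_{12},W_{24}$ if $S=\{2,3\}$.
Hence Assumption~\ref{as:smr} holds for almost all free weights, and the score orients $1\to4$ correctly in the limit.

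\subsection{A local optimum of the reinsertion search}
\label{sec:ex-local}
Let $X_1=\varepsilon_1$, $X_2=(X_1+\varepsilon_2)/\sqrt2$ and $X_3=(X_2+\varepsilon_3)/\sqrt2$, with standard Gaussian noise.
Take $I_0=\emptyset$, $I_1=\{1,3\}$, $Q_1=\mathcal N(0,\Id/200)$ and $\pi_0=\pi_1=\frac12$.
All assumptions of \citet{chen2026} hold, and $\GI=\{G^\star\}$.

For the reversed chain $H$, the matrix $B^H$ has $\varphi(T_0)=\varphi(T_1)=0$ and $R_1=(1,-1)$.
By Lemma~\ref{lem:pop}, the best DAG for the order $(3,2,1)$ exceeds $L_\infty(G^\star)$ by at most $1/400$.

Every reinsertion move from this order puts node $2$ first or last.
The observational residual variance $\omega^2$ of $X_2$ given its predecessors is then $1$ or $1/3$.
Let $\bar B$ be the Cholesky factor of $K$ in the new order.
For any $B$ compatible with that order, $B\bar B^{-1}$ is triangular, has the same singular values as $T_0$, and has $\omega B_{22}$ on its diagonal.
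Inequality~\eqref{eq:tri} in the appendix gives $\varphi(T_0)\ge(\omega B_{22}-1)^2$.
The excess over $L_\infty(G^\star)$ is therefore at least
\[
\frac14\min_{b}\Bigl\{(\omega b-1)^2+(b/\sqrt2-1)^2\Bigr\}=\frac{(\omega-1/\sqrt2)^2}{4(\omega^2+1/2)}>\frac1{200}.
\]
By the fixed-order guarantee of \citet{chen2026}, the initial parent sets attain the best population fit for the initial order with probability tending to one.
So I-FLOP without restarts, started from $(3,2,1)$, accepts no move and returns a DAG outside $\GI$ with probability tending to one.

\section{Conclusion}
Global recovery from known hard interventions needs no restriction on cancellations beyond the one that sparsity-based learning already needs for observational data.
This holds for every conservative family and all positive mechanisms.
For linear and for finite-state models, it yields consistency of the pooled score without any balance between the environments.

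The results have limits.
The constant in Theorem~\ref{thm:finite} depends on the model and on $p$, so we make no high-dimensional claim.
The proofs use causal sufficiency and positivity, and the intervention values may not be chosen in response to earlier noise.
We also give no efficient method for finding the global minimizer.
A version of Theorem~\ref{thm:cells} with explicit stability constants would be a natural next step toward finite-sample guarantees for nonparametric scores.

\newpage
\appendix
\section{Proofs of Theoretical Results}
\label{app:proofs}

\subsection{Ordered Kernels and Covered Edges}
Given an order $\tau$ of $V$, a \emph{$\tau$-kernel on $S$} is a product $k=\prod_{v\in S}k_v$, where each $k_v$ is a positive conditional density of $x_v$ given its predecessors in $\tau$.

\begin{lemma}
\label{lem:kernel}
Let $k$ be a $\tau$-kernel on $S$.
\begin{enumerate}
\item[(a)] The factors $k_v$ are determined by $k$ and $\tau$.
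\item[(b)] For $z\in S$, the function $\int k\,dx_z$ is a $\tau$-kernel on $S\setminus\{z\}$ in the variables $V\setminus\{z\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $x_{V\setminus S}$ and integrate out the coordinates in $S$ in reverse order.
This shows that $k$ is a probability density in $x_S$, and that the marginal density of the coordinates of $S$ up to and including $v$ is $m_v=\prod_{w\in S,\,w\le_\tau v}k_w$.
The factors are ratios of successive marginals, which proves (a).

The corresponding marginal of $\int k\,dx_z$ is $m_v$ if $v$ precedes $z$, and $\int m_v\,dx_z$ otherwise.
In both cases it is positive and involves only $x_v$ and the predecessors of $v$ other than $z$.
Ratios of successive marginals give the factors required in (b).
\end{proof}

The next lemma is the edge selection argument of \citet{chickering1995}.
We repeat the proof because we need the stated inclusion.

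\begin{lemma}
\label{lem:edge}
If $G\ne H$ are Markov equivalent, then $G$ has a covered edge $u\to v$ with $\Pa_G(u)\cup\{v\}\subseteq\Pa_H(u)$.
\end{lemma}

\begin{proof}
Fix a topological order of $G$.
Let $v$ be the first node with an incoming edge that is reversed in $H$, and let $u$ be the last parent of $v$ whose edge to $v$ is reversed.
Edges of $G$ into nodes before $v$ are also edges of $H$, which gives the inclusion.

If $w\to u$ in $G$, then $w\to u\leftarrow v$ in $H$.
This is not a v-structure of $G$, so $w$ and $v$ are adjacent, and acyclicity gives $w\to v$ in $G$.
Conversely, let $w\to v$ in $G$ with $w\ne u$.
Since $u\to v\leftarrow w$ is not a v-structure of $H$, the nodes $u$ and $w$ are adjacent.
If $u\to w$ in $G$, then the choices of $v$ and $u$ put the cycle $u\to w\to v\to u$ in $H$.
Hence $w\to u$, and the edge is covered.
\end{proof}

Reversing this edge removes one disagreement with $H$.
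Repeating the step gives a sequence of Markov equivalent DAGs from $G$ to $H$ in which each edge of disagreement is reversed once and no other edge is reversed.
We call it a \emph{reversal sequence}.

\subsection{Proof of Theorem~\ref{thm:cells}}

\begin{proof}
Each $J_e$ is a union of cells, which gives the implication from right to left.
For the other implication we use induction on $|V|$, the case $V=\emptyset$ being trivial.
Let $z$ be a sink of the DAG of $(f_v)$, let $C$ be its cell, and let $\tau$ be a topological order of the DAG of $(g_v)$.

\emph{Step 1: for $v\notin C$, the mechanism $g_v$ does not depend on $x_z$.}
We first find $J,J'\in\{J_e:e\in\cE\}\cup\{\emptyset\}$ whose symmetric difference contains $v$ but not $z$.
If some $J_e$ contains $v$ but not $z$, take $J=J_e$ and $J'=\emptyset$.
Otherwise $\cE_v\subsetneq\cE_z$, and $\cE_v\ne\emptyset$ because the family is conservative.
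Then take $J=J_e$ with $e\in\cE_v$, and $J'=J_{e'}$ with $e'\in\cE_z\setminus\cE_v$.

Put $S=J\setminus J'$ and $S'=J'\setminus J$.
Dividing $g_J=f_J$ by $g_{J'}=f_{J'}$ gives
\[
g_S/g_{S'}=f_S/f_{S'}.
\]
The right side does not involve $x_z$, because $z$ is a sink outside $S\cup S'$.
Write $g^a_w$ for $g_w$ with $x_z$ set to $a$.
For almost every pair $(a,b)$ we obtain
\[
g^a_S\,g^b_{S'}=g^b_S\,g^a_{S'}.
\]
The sets $S$ and $S'$ are disjoint and omit $z$, so both sides are $\tau$-kernels on $S\cup S'$ in the variables $V\setminus\{z\}$.
Lemma~\ref{lem:kernel}(a) gives $g^a_w=g^b_w$ for all $w\in S\cup S'$, and in particular for $w=v$.
By Fubini's theorem, $g_v$ has a version that does not involve $x_z$.

\emph{Step 2: removing $z$.}
Define mechanisms $(g'_v)$ on $V\setminus\{z\}$, for the complete DAG with order $\tau$, as follows.
For $v\notin C$, let $g'_v=g_v$.
For $v\in C\setminus\{z\}$, let the $g'_v$ be the factors of $\int g_C\,dx_z$ provided by Lemma~\ref{lem:kernel}(b).
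We claim that
\[
g'_{J_e\setminus\{z\}}=f_{J_e\setminus\{z\}}\qquad\text{for all }e\in\cE.
\]
If $J_e\cap C=\emptyset$, this is the hypothesis.
Otherwise $C\subseteq J_e$, and Step 1 gives
\[
g'_{J_e\setminus\{z\}}=g_{J_e\setminus C}\int g_C\,dx_z=\int g_{J_e}\,dx_z=\int f_{J_e}\,dx_z=f_{J_e\setminus\{z\}}.
\]

The family restricted to $V\setminus\{z\}$ is conservative, and every cell $C'\ne C$ remains a cell.
By induction, $f_{C'}=g'_{C'}=g_{C'}$ for these cells.
Finally, choose $e$ with $C\subseteq J_e$.
Canceling the other cells from $f_{J_e}=g_{J_e}$ gives $f_C=g_C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

\begin{proof}
(i) Let $G$ fit $\cI$ with mechanisms $(g_v)$, and let $u\to v$ be a covered edge inside a cell.
The product $g_ug_v$ is a conditional density of $(x_u,x_v)$ given $x_{\Pa_G(u)}$.
Factorizing it in the opposite order gives mechanisms for the DAG with this edge reversed, and changes no cell product.
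Such reversals therefore preserve membership in $\cA_{\min}(\cI)$.
Two $\cI$-Markov equivalent DAGs disagree only on edges inside cells, so a reversal sequence shows that $\cA_{\min}(\cI)$ is a union of I-MECs.

Now suppose that $G,H\in\cA_{\min}(\cI)$ are Markov equivalent but disagree on an edge between two cells.
Follow a reversal sequence from $G$ to $H$, and stop just before the first reversal of such an edge.
The current DAG $G'$ lies in $\cA_{\min}(\cI)$.
It has an edge $u\to v$ between two cells such that, with $P=\Pa_{G'}(u)$,
\[
\Pa_{G'}(v)=P\cup\{u\},\qquad P\cup\{v\}\subseteq\Pa_H(u).
\]
Let $(g_w)$ and $(h_w)$ be fitting mechanisms for $G'$ and $H$, and let $C$ be the cell of $v$, so that $u\notin C$.
Theorem~\ref{thm:cells} gives $g_C=f_C=h_C$.
We regard this function as a density in $x_C$ with parameter $x_{V\setminus C}$, and compute the conditional density of $x_v$ given $x_{P\cap C}$ in two ways.

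The product $g_C$ is a Bayesian network on the subgraph of $G'$ induced by $C$, in which $v$ has parents $P\cap C$.
So the conditional density equals $g_v(x_v\mid x_P,x_u)$.

In $h_C$, integrate out the $H$-descendants of $u$ that lie in $C$, in reverse topological order.
The remaining factors belong to non-descendants of $u$ and do not involve $x_u$.
The nodes of $(P\cup\{v\})\cap C$ are parents of $u$ in $H$, so none of them has been integrated out.
Their joint density, and hence the conditional density, does not depend on $x_u$.

Thus $g_v$ does not depend on $x_u$, and $G'$ still fits after $u\to v$ is deleted.
This contradicts $G'\in\cA_{\min}(\cI)$.

(ii) Every non-target set of $\cI'$ is a union of cells of $\cI$.
Theorem~\ref{thm:cells} therefore gives $G^\star\in\cA(\cI)\subseteq\cA(\cI')$.
Since $G^\star$ is a sparsest member of $\cA(\cI')$, it follows that $G^\star\in\cA_{\min}(\cI)\subseteq\cA_{\min}(\cI')$.
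All members of $\cA_{\min}(\cI)$ are then Markov equivalent to $G^\star$, and (i) gives $\cA_{\min}(\cI)=\GI$.

(iii) For $\cI'=\{\emptyset\}$, the identity $\cA_{\min}(\cI')=\mathcal G^\star_{\cI'}$ restates Assumption~\ref{as:smr}, which proves necessity.
This family has the single cell $V$, so (ii) proves sufficiency.

(iv) By Theorem~\ref{thm:cells}, fitting mechanisms satisfy $g_v=f_v$ for all $v$.
Hence every fitting DAG contains $G^\star$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pop}}

\begin{proof}
Let $\Sigma^{(e)}$ be the covariance matrix in environment $e$.
It is positive definite, because $X$ is an invertible linear image of $(X_{I_e},\varepsilon)$.
Put
\[
\ell(B)=\sum_e\pi_e\Bigl\{-\sum_{v\in J_e}\log B_{vv}+\tfrac12\operatorname{tr}\bigl(B_{J_eV}\Sigma^{(e)}B_{J_eV}^\top\bigr)\Bigr\}.
\]
This separates over the rows of $B$.
Least squares in each row shows that its minimum over $\Theta(G)$ is attained and equals $L_\infty(G)+\frac12\sum_v\alpha_v$.
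In environment $e$ we have
\begin{equation}
\label{eq:resid}
B_{J_eV}X=T_e\varepsilon+R_eX_{I_e},\qquad \det T_e=\prod_{v\in J_e}B_{vv}/B^\star_{vv}.
\end{equation}
Hence $\ell(B)-\ell(B^\star)=\frac12\sum_e\pi_e\{\varphi(T_e)+\operatorname{tr}(R_e\Gamma_eR_e^\top)\}\ge0$.
In particular $B^\star$ minimizes $\ell$, and the formula follows.

The sum vanishes exactly when every $T_e$ is orthogonal and every $R_e$ is zero.
Under the Gaussian mechanisms with matrix $B$, the product $g_J$ is the normal density with mean $-B_{JJ}^{-1}B_{JI}x_I$ and precision $B_{JJ}^\top B_{JJ}$.
So the sum vanishes exactly when $g_{J_e}=f_{J_e}$ for all $e$, and in that case $G$ fits.
Conversely, if $G$ fits with arbitrary mechanisms, then $g_V=f$ by Theorem~\ref{thm:cells}.
Each $g_v$ is then a conditional density of $\mathcal N(0,\Sigma)$, so the mechanisms come from a matrix in $\Theta(G)$, at which the sum vanishes.
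\end{proof}

We record a consequence.
For $\cF\subseteq\cE$, write $\cI_\cF=\{I_e:e\in\cF\}$.
Suppose that $\cI_\cF$ is conservative and $G\notin\cA(\cI_\cF)$.
Lemma~\ref{lem:pop}, applied to $\cF$ with equal weights and $\Gamma_e=\Id$, shows that $\frac12\sum_{e\in\cF}\{\varphi(T_e)+\|R_e\|_F^2\}$ has a positive minimum over $\Theta(G)$.
Let $\delta>0$ be a lower bound for these finitely many minima.
It does not depend on the sample sizes or the intervention values, and
\begin{equation}
\label{eq:sep}
\Delta(G)\ge\delta\min_{e\in\cF}\nu_e\qquad\text{whenever $\cI_\cF$ is conservative and }G\notin\cA(\cI_\cF).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}
Let $X_e$ be the $p\times n_e$ data matrix and $Z_e$ the $|J_e|\times n_e$ noise matrix of environment $e$, both with centered rows if the score is centered.
Put
\[
L(B)=\sum_e\Bigl\{-n_e\sum_{v\in J_e}\log B_{vv}+\tfrac12\|B_{J_eV}X_e\|_F^2\Bigr\}.
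\]
Minimizing row by row gives $\BIC_\lambda(G)=\inf_{B\in\Theta(G)}L(B)+\lambda(|E_G|+p)$.
The constants $c_0,c_1,\ldots$ below depend only on $B^\star$, the targets and $\mu_4$.

\begin{lemma}
\label{lem:dev}
Let $0<t\le\nu$. With probability at least $1-c_0/t$,
\[
L(B)-L(B^\star)\ge\tfrac12D(B)-\tfrac14t\qquad\text{for all DAGs $G$ and all }B\in\Theta(G).
\]
For Gaussian noise, the probability is at least $1-c_0e^{-t/c_0}$.
\end{lemma}

\begin{proof}
Let $\Pi_e$ be the orthogonal projection of $\mathbb R^{n_e}$ onto the row space of $U_e$.
By \eqref{eq:resid},
\begin{multline}
\label{eq:dev}
L(B)-L(B^\star)-D(B)\\
=\sum_e\Bigl\{\tfrac12\bigl\langle T_e^\top T_e-\Id,\ Z_eZ_e^\top-n_e\Id\bigr\rangle+\bigl\langle T_eZ_e\Pi_e,\ R_eU_e\bigr\rangle\Bigr\},
\end{multline}
with the Frobenius inner product.

\emph{Step 1: the noise.}
For $s>0$, consider the event that, for all $e$,
\begin{equation}
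\label{eq:good}
\|Z_eZ_e^\top-n_e\Id\|_F\le\sqrt{n_es}+s,\qquad\|Z_e\Pi_e\|_F^2\le s.
\end{equation}
Let $Y_e$ be the uncentered noise matrix and $\xi_e=Y_e\mathbf 1/\sqrt{n_e}$.
Centering subtracts $\xi_e\xi_e^\top$ from $Y_eY_e^\top$.
It leaves $Y_e\Pi_e$ unchanged, because the rows of $U_e$ are then centered too.
We have
\[
\mathbb E\|Y_eY_e^\top-n_e\Id\|_F^2\le p^2\mu_4n_e,\qquad \mathbb E\|\xi_e\|^2\le p,\qquad \mathbb E\|Y_e\Pi_e\|_F^2\le p^2.
\]
By Markov's inequality, \eqref{eq:good} fails with probability at most $c_1/s$.

For Gaussian noise, $\|\xi_e\|^2$ and $\|Y_e\Pi_e\|_F^2$ are chi-squared with at most $p^2$ degrees of freedom.
Each entry of $Y_eY_e^\top-n_e\Id$ is a sum of $n_e$ independent centered subexponential variables.
By Bernstein's inequality, it exceeds $x$ in absolute value with probability at most $2\exp(-\min\{x^2/n_e,x\}/c_2)$.
Taking $x=(\sqrt{n_es}+s/2)/p$ shows that \eqref{eq:good} fails with probability at most $c_3e^{-s/c_3}$.

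\emph{Step 2: the size of $B$.}
Write $D=D(B)$ and $h=(1+D/\nu)^{1/2}$, and let $\|\cdot\|$ be the operator norm.
Each node $v$ has an environment $e\in\cE_v$ with $\nu_e\ge\nu$.
For this environment, \eqref{eq:phi} and the definition of $D$ give $\|T_e\|\le1+\sqrt{2D/\nu}$ and $\|R_e\|_F\le\sqrt{2D/\nu}$.
Since $B_{JJ}=T_eB^\star_{JJ}$ and $B_{JI}=T_eB^\star_{JI}+R_e$, row $v$ of $B$ has norm at most $c_4h$.
This bounds every row of $B$, so $1+\|T_e\|\le c_5h$ for \emph{all} environments, including the small ones.

\emph{Step 3: the deviation.}
Using $|s_k^2-1|=(s_k+1)|s_k-1|$ and \eqref{eq:phi}, we obtain
\[
\|T_e^\top T_e-\Id\|_F\le\min\Bigl\{c_5h\sqrt{2D/n_e},\ \sqrt p\,c_5^2h^2\Bigr\}.
\]
We use the first bound against $\sqrt{n_es}$ and the second against $s$.
Also $\|R_eU_e\|_F\le\sqrt{2D}$.
On the event \eqref{eq:good}, the absolute value of \eqref{eq:dev} is therefore at most
\[
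c_6\bigl(h\sqrt{sD}+sh^2\bigr)\le\tfrac14D+c_7s\,(1+D/\nu).
\]
With $s=t/(4c_7)$ and $t\le\nu$, this is at most $D/2+t/4$.
\end{proof}

We can now prove the theorem.

\begin{proof}
Take $c>\max\{1,c_0,p^2/\delta\}$ and $0<t\le\lambda\le\nu/c$, and work on the event of Lemma~\ref{lem:dev}.
On this event all scores are finite.
Any minimizer $\widehat G$ satisfies $\BIC_\lambda(\widehat G)\le L(B^\star)+\lambda(|E_{G^\star}|+p)$, and hence
\begin{equation}
\label{eq:oracle}
\Delta(\widehat G)+2\lambda\bigl(|E_{\widehat G}|-|E_{G^\star}|\bigr)\le t/2.
\end{equation}
Since $\Delta\ge0$ and $t\le\lambda$, this gives $|E_{\widehat G}|\le|E_{G^\star}|$.
It also gives $\Delta(\widehat G)\le p^2\lambda<\delta\nu$.

The environments $\cF=\{e:\nu_e\ge\nu\}$ form a conservative family, so $\widehat G\in\cA(\cI_\cF)$ by \eqref{eq:sep}.
By Theorem~\ref{thm:cells}, $f$ factorizes according to $\widehat G$.
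Assumption~\ref{as:smr} and \eqref{eq:oracle} now show that
\begin{equation}
\label{eq:final}
\widehat G\text{ is Markov equivalent to }G^\star\quad\text{and}\quad\Delta(\widehat G)\le t/2.
\end{equation}
If $\Delta^\star>0$, take $t=\min\{\lambda,\Delta^\star\}$.
Then $\widehat G$ is not a rival, so $\widehat G\in\GI$.
If $\Delta^\star=0$, the upper bounds are trivial.

For Gaussian noise and no centering, $L(B)$ is the negative log-likelihood given the intervention values, up to a constant.
The right side of \eqref{eq:dev} then has mean zero, so $\KL(\Pr_{B^\star}\|\Pr_B)=D(B)$.
The Bretagnolle--Huber inequality states that $P(A^c)+Q(A)\ge\frac12e^{-\KL(P\|Q)}$ for every event $A$ \citep[Chapter~2]{tsybakov2009}.
Apply it to $A=\{\widetilde G\in\GI\}$ and let $D(B)$ decrease to $\Delta^\star$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
Describing equivalent linear models by rotations of a factor of $K$ is an idea used by \citet{ghassami2020}.
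We bound the part of the rotation that crosses the target.

\begin{proof}
If $M$ is triangular in some order and has positive diagonal, then
\begin{equation}
\label{eq:tri}
\varphi(M)=\sum_{u\ne v}M_{uv}^2+\sum_v\bigl(M_{vv}^2-1-2\log M_{vv}\bigr)\ge\|M-\Id\|_F^2.
\end{equation}
Write $I=I_e$ and $J=J_e$, and let $O=B^H(B^\star)^{-1}$, which is orthogonal.
For $B\in\Theta(H)$, put $F=T_0=B(B^\star)^{-1}$.
Applying \eqref{eq:tri} to $FO^\top=B(B^H)^{-1}$ gives $\varphi(F)\ge\|F-O\|_F^2$.

Substituting $B=FB^\star$ in the definition of $R_e$ gives
\[
R_e=F_{JI}\bigl(B^\star_{II}-B^\star_{IJ}(B^\star_{JJ})^{-1}B^\star_{JI}\bigr)=F_{JI}\Lambda^{-1},\qquad \Lambda=\bigl((B^\star)^{-1}\bigr)_{II}.
\]
Since $\Sigma_{II}\succeq\Lambda\Lambda^\top$, we have $\|R_eU_e\|_F^2\ge\kappa\|F_{JI}\|_F^2$.
Therefore
\[
D(B)\ge\tfrac12\min\{n_0,\kappa\}\bigl(\|F_{JI}-O_{JI}\|_F^2+\|F_{JI}\|_F^2\bigr)\ge\tfrac14\min\{n_0,\kappa\}\,\|O_{JI}\|_F^2.
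\]

It remains to show that $\|O_{JI}\|_F^2\ge\beta$.
Along a reversal sequence from $G^\star$ to $H$, put $O^G=B^H(B^G)^{-1}$.
Reversing $u\to v$ changes only rows $u$ and $v$ of $B^G$.
It therefore multiplies $O^G$ on the right by an orthogonal matrix acting only on these two coordinates.
If the edge is not cut by $I$, this preserves $\|O^G_{JI}\|_F$.

Stop at the DAG $G$ just before the first reversal of an edge $u\to v$ cut by $I$.
By orthogonality, $O^G=(B^H)^{-\top}(B^G)^\top$, so
\[
O^G_{uv}=\sum_w\bigl((B^H)^{-1}\bigr)_{wu}B^G_{vw}.
\]
The first factor vanishes unless $w$ is $u$ or an $H$-descendant of $u$.
The second vanishes unless $w\in\Pa_G(u)\cup\{u,v\}$.
By Lemma~\ref{lem:edge}, only $w=u$ meets both conditions.
Hence $(O^G_{uv})^2=(B^G_{vu}/B^H_{uu})^2\ge\beta$, because $(B^H_{uu})^2\le K_{uu}$.
This entry belongs to $O^G_{IJ}$ or to $O^G_{JI}$, and both blocks have squared Frobenius norm $|J|-\|O^G_{JJ}\|_F^2$.
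\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}

\begin{proof}
Let $\cE_\infty=\{e:n_e\to\infty\}$.
By Theorem~\ref{thm:global}(iii), it suffices to show that, with probability tending to one, every minimizer $\widehat G$ is Markov equivalent to $G^\star$ and fits $\cI_\infty$.
For each node, choose a valid environment with the largest sample size, and let $\cF_N$ be the set of chosen environments.
Its targets form a conservative family, $\min_{e\in\cF_N}n_e\ge N_{\min}/|\cE|$, and eventually $\cF_N\subseteq\cE_\infty$.

(a) By the law of large numbers, there is $a>0$ such that, with probability tending to one, $\nu_e\ge an_e$ for all $e\in\cE_\infty$.
On this event $\nu\ge aN_{\min}/|\cE|$, so eventually $\lambda\le\nu/c$.
Condition on the intervention values and use \eqref{eq:final} with
\[
t=\min\Bigl\{\lambda,\ \delta a\min_{e\in\cE_\infty}n_e\Bigr\}\longrightarrow\infty.
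\]
With probability tending to one, $\widehat G$ is Markov equivalent to $G^\star$ and $\Delta(\widehat G)<\delta\min_{e\in\cE_\infty}\nu_e$.
By \eqref{eq:sep}, it fits $\cI_\infty$.

(b) Let $P_e=Q_ef_{J_e}$, and let $\widehat P_e$ and $\widehat Q_e$ be the empirical versions of $P_e$ and $Q_e$.
Up to a term that does not depend on $G$, the fit term of the score is
\[
\Psi(G)=\min_g\sum_en_e\KL\bigl(\widehat P_e\,\big\|\,\widehat Q_eg_{J_e}\bigr)\ge0,
\]
where $g$ ranges over the compact set of conditional probability tables for $G$, zeros allowed.
Bounding the Kullback--Leibler divergence by the chi-squared divergence gives $\Psi(G^\star)\le\sum_en_e\KL(\widehat P_e\|P_e)=O_p(1)$.

Let $\cF\subseteq\cE_\infty$ be such that $\cI_\cF$ is conservative, and let $G\notin\cA(\cI_\cF)$.
Then $\min_g\sum_{e\in\cF}\|P_e-Q_eg_{J_e}\|_1^2>0$.
Indeed, a zero would give $g_{J_e}=f_{J_e}>0$ for all $e\in\cF$, so all tables would be positive and $G$ would fit.
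By Pinsker's inequality and the law of large numbers, there is $a>0$ such that, with probability tending to one, $\Psi(G)\ge a\min_{e\in\cF}n_e$ for all these finitely many pairs $(\cF,G)$.

Every minimizer satisfies $\Psi(\widehat G)+\lambda(|E_{\widehat G}|-|E_{G^\star}|)\le\Psi(G^\star)$.
So the following statements hold with probability tending to one.
First, $|E_{\widehat G}|\le|E_{G^\star}|$ and $\Psi(\widehat G)\le p^2\lambda$.
Since $\lambda=o(N_{\min})$, the DAG $\widehat G$ fits $\cI_{\cF_N}$.
By Theorem~\ref{thm:cells} and Assumption~\ref{as:smr}, it is Markov equivalent to $G^\star$.
Then $\Psi(\widehat G)\le\Psi(G^\star)=O_p(1)$, so $\widehat G$ fits $\cI_\infty$.

For the final assertion, let $H\in\mathcal G^\star_{\cI_\infty}$.
By Theorem~\ref{thm:global}(iii), $H$ has mechanisms that fit $\cI_\infty$.
By Theorem~\ref{thm:cells}, their observational density is $f$, so they satisfy Assumption~\ref{as:smr}, and they are linear Gaussian in the Gaussian case.
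The two models differ only in environments of bounded size, and each sample there contributes a fixed finite Kullback--Leibler divergence.
The total divergence is bounded, so the Bretagnolle--Huber inequality keeps the sum of the two error probabilities of any test away from zero.
\end{proof}

\end{document}
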